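# Topological Limits on Memorisation by Continuous Learning Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

A neural network with $\tilde O(\sqrt N)+O(d)$ parameters can fit any binary labels on any $N$ separated points in $\mathbb R^d$. We ask how many parameters are needed when they must depend continuously on the data, as they do under gradient training of a smooth network. Over all models and learning rules, the answer is exactly $\lfloor N/2\rfloor d$, the cost of storing the smaller class. With $o(Nd)$ parameters and $d\ge2$, every continuous rule has training error at least $1/2-o(1)$ on some separated data set. In high dimension, a nearly orthonormal data set with error close to chance lies within mean squared distance $O((P+N)/(Nd))$ of a Gaussian sample, where $P$ is the number of parameters. This distance is optimal once $P$ exceeds a constant multiple of $N\log N$.

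## 1 Introduction

A basic measure of the power of a model is the number of parameters it needs to fit an arbitrary training set. Baum (1988) showed that $O(N+d)$ suffice for $N$ points in general position. For separated points, depth gives a large saving. Park et al. (2021) reduced the dependence on $N$ to $\tilde O(N^{2/3})$, and Vardi et al. (2022) to $\tilde O(\sqrt N)$, which is optimal for ReLU networks up to logarithms.

These constructions select a projection of the data and round the result, so their weights jump as the data move. Vardi et al. asked whether standard training can also reach a memorising network with far fewer than $N$ parameters. Once the random seed is fixed, gradient training of a smooth network is a continuous function of the data. The same holds for a hypernetwork that outputs weights. This leads to the problem solved here: *how many parameters does memorisation take when the learning rule is continuous?*

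The corresponding problem in function approximation is well understood. DeVore et al. (1989) used the Borsuk–Ulam theorem to limit continuous parameter selection, Yarotsky (2018) showed that discontinuous selection can save a square root, and Galanti and Wolf (2020) applied such bounds to hypernetworks. These arguments vary the target values. For memorisation they give a lower bound of $N$ with real labels, and nothing with binary labels. Chornomaz et al. (2025) vary the data distribution, and bound the dimension of convex formulations in terms of the VC dimension.

Bounds of order $Nd$ are known under further assumptions. A *linear* model that interpolates all *real* labels needs dimension at least $(d+1)\lfloor N/2\rfloor$ (Boltyanskii et al., 1960), and nearly $Nd$ when $d$ is a power of two (Chisholm, 1979). The law of robustness (Bubeck et al., 2021; Bubeck and Sellke, 2021) requires $\tilde\Omega(Nd)$ parameters when the fitted function is $O(1)$-Lipschitz and the weights and their effect on the output are polynomially bounded.

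We assume nothing about the model or the size of the weights. Continuity of the rule alone forces $\lfloor N/2\rfloor d$ parameters, and a lookup table attains this number. The obstruction survives training errors, restarts, and restriction to small perturbations of random data. Our bounds hold for every value of the seed, with the bad data set allowed to depend on it. Section 6 explains why this order of quantifiers is necessary.

## 2 A small memoriser is discontinuous

A data set consists of inputs $X=(x_1,\dots,x_N)\in(\mathbb R^d)^N$ and labels $y\in\{\pm1\}^N$, with $N\ge2$. It is *separated* if $\|x_i\|\le1$ and $\|x_i-x_j\|\ge\delta$ for all $i\ne j$.

A *model* with $P$ parameters is any function $f:\mathbb R^P\times\mathbb R^d\to\mathbb R$. A *rule* $A$ maps data sets to $\mathbb R^P$. It is *continuous* if $X\mapsto A(X,y)$ is continuous on separated inputs for each $y$. Its number of errors is

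$$\operatorname{err}(X,y)=\#\{i:\ y_i f(A(X,y),x_i)\le0\}.$$

The rule *memorises* if it makes no errors on any separated data set. It may use the order of the examples. Weights that do not depend on the data are part of $f$ and are not counted.

Write $K=\lfloor N/2\rfloor$. For separated data we assume

$$\delta\le 1/4,\qquad \lceil N/2\rceil\le(4\delta)^{-d}.$$

For example, $\delta=1/8$ allows all $N\le2^{d+1}$. Every separated set has at most $(3/\delta)^d$ points, so the assumption costs only a constant factor in $\delta$.

By comparing volumes, a maximal $3\delta$-separated subset of the ball of radius $1-\delta$ has at least $((1-\delta)/(3\delta))^d\ge(4\delta)^{-d}$ points. Fix $\lceil N/2\rceil$ of them and call them the *centres* $c_k$. As in Boltyanskii et al. (1960), we place a pair of points near each centre.

We use the Borsuk–Ulam theorem in the following form. If $Q\subset\mathbb R^M$ is an origin-symmetric convex body, $P<M$, and $F:\partial Q\to\mathbb R^P$ is continuous, then $F(v)=F(-v)$ for some $v\in\partial Q$.

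**Theorem 1.** *A continuous rule that memorises has $P\ge Kd$.*

*Proof.* Let $B$ be the closed unit ball of $\mathbb R^{d-1}$ and let $Q=(B\times[-1,1])^K\subset\mathbb R^{Kd}$. For $v=(w_k,t_k)_{k\le K}\in Q$, put $h_k=\sqrt{1-\|w_k\|^2}$ and

$$x_k^+(v)=c_k+\tfrac\delta2\big(w_k,\ (1-t_k)h_k\big),\qquad x_k^-(v)=c_k-\tfrac\delta2\big(w_k,\ (1+t_k)h_k\big).$$

Give $x_k^\pm$ the label $\pm1$. If $N$ is odd, add the unused centre with label $+1$. This defines inputs $X(v)$ that are continuous in $v$, and a fixed label vector $y$.

The difference $x_k^+-x_k^-=\delta(w_k,h_k)$ has norm $\delta$, and both points lie within $\delta$ of $c_k$. Hence every $X(v)$ is separated.

Suppose $P<Kd$. Then some $v\in\partial Q$ satisfies $A(X(v),y)=A(X(-v),y)$. As $v$ is on the boundary, some $k$ has $h_k=0$ or $t_k=\pm1$. We have

$$x_k^+(v)-x_k^-(-v)=\delta\big(0,(1-t_k)h_k\big),\qquad x_k^+(-v)-x_k^-(v)=\delta\big(0,(1+t_k)h_k\big),$$

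so one of these differences vanishes. The two data sets thus give opposite labels to a common input. They receive the same parameters, so the rule errs on one of them. ∎

**Corollary 2.** *If an architecture with fewer than $Kd$ parameters can fit every separated data set, then every way of selecting the fitting weights is discontinuous.*

For $\delta=1/8$ and large $N$, this applies to the networks of Vardi et al. (2022).

## 3 Existence of a continuous memoriser

We next show that Theorem 1 is exact. The constructions also provide the benchmarks for Section 4.

### 3.1 A lookup table

**Lemma 3.** *For $1\le s\le K$ there is a continuous rule, with a continuous model and $sd$ parameters, that makes at most $K-s$ errors on every separated data set.*

*Proof.* Let $b$ be the less frequent label, with $b=1$ in case of a tie. Let $n$ be the smaller of $s$ and the size of that class. Store the first $n$ inputs $z_1,\dots,z_n$ of the class, and pad with zeros to obtain a vector in $[-1,1]^{sd}$. Predict with

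$$x\mapsto b\Big(\tfrac\delta2-\min\{\delta,\|x-z_1\|,\dots,\|x-z_n\|\}\Big).\tag{1}$$

This is correct on the stored inputs and on the whole of the other class, which leaves at most $K-s$ errors.

The pair $(b,n)$ depends only on $y$. Number its possible values by integers $\tau$, and add $3\tau$ to the first parameter. The rule remains continuous, and different values of $\tau$ occupy disjoint compact cubes. Formula (1) defines a continuous model on these cubes, and the Tietze theorem extends it to all parameters. ∎

**Corollary 4.** *The least number of parameters of a continuous rule that memorises is exactly $\lfloor N/2\rfloor d$.*

### 3.2 Several smaller tables

A limited amount of discontinuity can be introduced by running $m$ continuous rules and keeping the best result. Xiang and Li (2020) studied such ensembles for rotation estimation. Shifted grids, a standard device of dimension theory, show that this divides the size of the table by about $m/2$.

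**Lemma 5.** *There are $m$ continuous rules, with continuous models and $2\lfloor Kd/m\rfloor+1$ parameters each, such that every separated data set is fitted without error by at least one of them.*

*Proof.* Let $z\in[-1,1]^{Kd}$ be the full table of Lemma 3. Put $p=\lfloor Kd/m\rfloor$ and fix $0<h<\delta/(2\sqrt d)$. For $1\le j\le m$, define a continuous function $r_j:\mathbb R\to\mathbb R$ as follows. For each integer $i$, it rises linearly from $hi$ to $h(i+1)$ on the interval $\big(h(i+\frac{j-1}m),\,h(i+\frac jm)\big)$. It is constant between these intervals.

Apply $r_j$ to each coordinate of $z$. Coordinates move by at most $h$, so each stored point moves by less than $\delta/2$, and (1) stays correct.

The intervals for different $j$ are disjoint. Hence, for some $j$, at most $p$ coordinates of $r_j(z)$ lie outside $h\mathbb Z$. The points of $[-2,2]^{Kd}$ with this property form a compact set $\Sigma$ covered by finitely many affine $p$-planes. Their differences lie in finitely many linear subspaces of dimension at most $2p+1$. A generic linear map $\Lambda$ to $\mathbb R^{2p+1}$ is therefore injective on $\Sigma$.

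Rule $j$ outputs $\Lambda r_j(z)$, translated according to $\tau$ so that the translates of $\Lambda\Sigma$ are disjoint. On these translates the model inverts $\Lambda|_\Sigma$ and applies (1). It extends by the Tietze theorem. ∎

## 4 Constraints on a practical rule

A practical rule may tolerate some errors, may be restarted, and need only work near typical data. None of these relaxations removes the scale $Nd$.

### 4.1 Training error and restarts

Theorem 1 produced one conflicting input. The next lemma produces many.

**Lemma 6.** *Let $q\ge2$ and let $F:(S^{q-1})^\kappa\to\mathbb R^P$ be continuous. There are $a,a'$ with $F(a)=F(a')$ such that $a'_k=-a_k$ for at least $\kappa-\lfloor P/(q-1)\rfloor$ indices $k$.*

*Proof.* Put $s=\lfloor P/(q-1)\rfloor$. We may assume $s<\kappa$. For a unit vector $w=(w_0,\dots,w_s)\in(\mathbb R^{q-1})^{s+1}$, let

$$p_w(t)=w_0+w_1t+\dots+w_st^s.$$

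This polynomial is nonzero, so it vanishes at no more than $s$ of the points $1,\dots,\kappa$. The $(s+1)$-th smallest of the numbers $\|p_w(k)\|$ is therefore positive. It is continuous in $w$, so by compactness it is at least some $\gamma>0$ for all $w$. Define

$$v_k(w)=\frac{p_w(k)}{\max\{\gamma,\|p_w(k)\|\}},\qquad a_k(w)=\Big(v_k(w),\sqrt{1-\|v_k(w)\|^2}\Big).$$

Each $v_k$ is continuous and odd. For every $w$, at least $\kappa-s$ indices have $\|v_k(w)\|=1$, and these satisfy $a_k(-w)=-a_k(w)$. Since $(s+1)(q-1)>P$, the Borsuk–Ulam theorem gives a $w$ with $F(a(w))=F(a(-w))$. ∎

Given vectors $u_k\in\mathbb R^d$ and matrices $G_k\in\mathbb R^{d\times q}$ for $k\le\kappa$, a *paired family* consists of the data sets $X(a)$, for $a\in(S^{q-1})^\kappa$, with inputs

$$u_k+G_ka_k\ \text{ labelled }+1,\qquad u_k-G_ka_k\ \text{ labelled }-1.$$

The remaining $N-2\kappa$ examples and the order of all examples are fixed. Replacing $a_k$ by $-a_k$ exchanges the labels of the two points of pair $k$.

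**Lemma 7.** *Consider rules with $P$ parameters that are continuous on a paired family with $q\ge2$.*

1. *Let $\ell\ge0$ satisfy $\ell(z)+\ell(-z)\ge\lambda\ge0$ for all $z$. For any one rule, some member of the family has*
$$\sum_i\ell\big(y_if(A(X,y),x_i)\big)\ge\lambda\big(\kappa-\lfloor P/(q-1)\rfloor\big).$$
*In particular, some member has at least $\kappa-\lfloor P/(q-1)\rfloor$ errors.*
2. *For $m$ rules with continuous models, there is one member on which every rule makes at least $J=\kappa-\lfloor m(P+1)/(q-1)\rfloor$ errors.*

*Proof.* Apply Lemma 6 to $F(a)=A(X(a),y)$. The data sets $X(a)$ and $X(a')$ receive the same predictor. Each exchanged pair has two inputs, each of which occurs once with either label. The pair thus contributes at least $2\lambda$ to the sum of the two losses, and one data set carries at least half of that sum. To count errors, take $\ell(z)=\mathbf 1\{z\le0\}$ and $\lambda=1$.

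For the second part, let $Z_j$ be the set of $a$ on which rule $A_j$ makes at least $J$ errors. It is closed by continuity and nonempty by the first part. Apply Lemma 6 to

$$F(a)=\big(A_j(X(a),y),\ \operatorname{dist}(a,Z_j)\big)_{j\le m}\in\mathbb R^{m(P+1)}.$$

For each $j$, the count above puts $a$ or $a'$ in $Z_j$. Their distances to $Z_j$ are equal, so both lie in $Z_j$. ∎

**Theorem 8.** *Let $d\ge2$. Every continuous rule with $P$ parameters makes at least*

$$K-\lfloor P/(d-1)\rfloor$$

*errors on some separated data set. For the best of $m$ continuous rules with continuous models, the same holds with $m(P+1)$ in place of $P$.*

*Proof.* Use Lemma 7 with $\kappa=K$, $q=d$, $u_k=c_k$ and $G_k=\frac\delta2I$. Add the unused centre if $N$ is odd. All members of this family are separated. ∎

For $d\le P\le Kd$, Lemma 3 achieves $K-\lfloor P/d\rfloor$ errors. The lookup table is therefore optimal at every error level, up to replacing $d$ by $d-1$. Likewise, memorising with $m$ restarts requires $m(P+1)\ge K(d-1)$, which Lemma 5 matches up to a constant factor for $m\le Kd$.

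### 4.2 Random data

Call $X$ *$\eta$-orthonormal* if $|\langle x_i,x_j\rangle-\mathbf 1\{i=j\}|\le\eta$ for all $i,j$. For small $\eta$, all pairwise distances are then close to $\sqrt2$. We show that failures occur among such inputs, close to most Gaussian samples.

We need three standard facts (Vershynin, 2018; Davidson and Szarek, 2001).

- **Concentration.** An $L$-Lipschitz function of a standard Gaussian vector exceeds its mean by more than $t$ with probability at most $e^{-t^2/(2L^2)}$. The same holds for the median.
- **Singular values.** Let $n\le d$. With probability at least $1-2e^{-t^2/2}$, all singular values of a $d\times n$ matrix with independent $\mathcal N(0,1/d)$ entries are within $(\sqrt n+t)/\sqrt d$ of $1$.
- **Dudley's inequality.** Let $Y$ be a continuous process on a compact metric space $(T,\rho)$ with covering numbers $n(r)$. If $\Pr(|Y_a-Y_{a'}|>t)\le2e^{-t^2/(2L^2\rho(a,a')^2)}$ for all $a\ne a'$ and $t>0$, then $\mathbb E\sup_{a,a'}|Y_a-Y_{a'}|\le C_0L\int_0^{\operatorname{diam}T}\sqrt{\log n(r)}\,dr$, with $C_0$ absolute.

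Combining Borsuk–Ulam with random subspaces is an idea from the proof of waist inequalities (Klartag, 2017). The increment estimate below is a blockwise version of an argument of Schechtman (2006). Concentration was used for data poisoning by Mahloujifar et al. (2019), who amplify a failure that already has noticeable probability. Here no such probability is assumed.

**Theorem 9.** *There is an absolute constant $C$ with the following property. Let $\varepsilon,\eta\in(0,1)$, $P\ge1$, and*

$$d\ge C\eta^{-2}\Big(\frac P{\varepsilon N}+\log N\Big).$$

*Fix labels $y$ whose smaller class has $\kappa\ge1$ members, and a rule with $P$ parameters that is continuous on $\eta$-orthonormal inputs. Draw $x_1,\dots,x_N$ independently from $\mathcal N(0,I/d)$. With probability at least $1-e^{-N}$, there is an $\eta$-orthonormal $X'$ such that*

$$\operatorname{err}(X',y)\ge\kappa-\varepsilon N,\qquad \frac1N\sum_i\|x_i-x_i'\|^2\le C\,\frac{P/\varepsilon+N}{Nd}.$$

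*Proof.* Put $q=\lceil P/(\varepsilon N)\rceil+1$ and $T=(S^{q-1})^\kappa$. Then

$$\lfloor P/(q-1)\rfloor\le\varepsilon N,\qquad q\kappa\le P/\varepsilon+N.$$

Match $\kappa$ positive indices with $\kappa$ negative ones, and form a random paired family. The entries of the $u_k$ and $G_k$ are independent $\mathcal N(0,1/(2d))$ variables, and the unpaired inputs are independent $\mathcal N(0,I/d)$ vectors. For each fixed $a$, the inputs $X(a)$ have exactly the distribution in the theorem.

*The whole family is nearly orthonormal.* Associate with a paired index the block $\sqrt2\,[u_k\ G_k]$, and with an unpaired index the single column $x_i$. For indices $i,j$, join their one or two distinct blocks into a matrix $M$. It has at most $2q+2$ columns and independent $\mathcal N(0,1/d)$ entries.

The vectors $(1,\pm a_k)/\sqrt2$ are orthonormal. So for every $a$ we can write $x_i(a)=Mb_i$ and $x_j(a)=Mb_j$ with $\langle b_i,b_j\rangle=\mathbf 1\{i=j\}$ and $\|b_i\|=\|b_j\|=1$. It therefore suffices to have $\|M^\top M-I\|\le\eta$.

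Take $t=\sqrt{2\log(8N^2)}$. If $C$ is large, then $(\sqrt{2q+2}+t)/\sqrt d\le\eta/3$. Apply the singular value bound to each of the at most $N^2$ matrices $M$. With probability at least $3/4$, every $X(a)$ is $\eta$-orthonormal.

Let $Z$ be the set of $\eta$-orthonormal inputs on which the rule makes at least $\kappa-\varepsilon N$ errors. On the event above, Lemma 7 shows that the family meets $Z$. In particular, $Z$ is nonempty. Let $\varphi$ be the Euclidean distance to $Z$ in $\mathbb R^{Nd}$, which is a deterministic 1-Lipschitz function, and put $Y_a=\varphi(X(a))$. We have shown that

$$\Pr\big(\min_aY_a=0\big)\ge3/4.\tag{2}$$

*The distance varies little over the family.* Give $T$ the metric $\rho(a,a')=\max_k\|a_k-a_k'\|$. Fix $a,a'$ and put $\mu_k=(a_k+a_k')/2$ and $\Delta_k=(a_k-a_k')/2$. These two vectors are orthogonal, so $G_k\mu_k$ and $G_k\Delta_k$ are independent. Hence

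$$X(a)=X_0+W(g),\qquad X(a')=X_0-W(g),$$

where $g=(g_k)_{k\le\kappa}$ is standard Gaussian and independent of $X_0$. The vector $W(g)$ equals $\pm\|\Delta_k\|g_k/\sqrt{2d}$ on pair $k$, and zero on the unpaired inputs.

The linear map $W$ has norm at most $\rho(a,a')/(2\sqrt d)$. Given $X_0$, the difference $Y_a-Y_{a'}$ is thus a $\rho(a,a')/\sqrt d$-Lipschitz function of $g$. It is odd in $g$, so its conditional mean is zero. Concentration gives the hypothesis of Dudley's inequality with $L=1/\sqrt d$. As $T$ has diameter $2$ and $n(r)\le(1+2/r)^{q\kappa}$, we obtain

$$\mathbb E\sup_{a,a'}|Y_a-Y_{a'}|\le C_1\sqrt{q\kappa/d}\tag{3}$$

for an absolute constant $C_1$.

*Conclusion.* Fix $a\in T$. By (2), (3) and Markov's inequality, $Y_a\le4C_1\sqrt{q\kappa/d}$ with probability at least $1/2$. This bounds a median of $\varphi(X)$ for Gaussian inputs $X$. By concentration, with probability at least $1-e^{-N}$,

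$$\varphi(X)\le4C_1\sqrt{q\kappa/d}+\sqrt{2N/d}.$$

Choose $X'\in Z$ within twice this bound of $X$, and use $q\kappa\le P/\varepsilon+N$. ∎

For uniformly random labels, $\kappa=N/2-o(N)$ with high probability, so the error rate on $X'$ is at least $1/2-\varepsilon-o(1)$. For $P\ge N$ and fixed $\varepsilon$, the root mean square displacement is $O(\sqrt{P/(Nd)})$. This is the scale in the law of robustness. Here it concerns perturbations made before training, and it involves neither a bound on the weights nor a logarithmic loss.

The scale cannot be improved.

**Lemma 10.** *Let $k$ be an integer with $48\log N\le k\le d$, and let $P=Kk+1$. There is a rule with $P$ parameters, continuous on all inputs, with the following property. With probability at least $1-1/N$ over Gaussian inputs $X$, all $X'$ and $y$ with $\operatorname{err}(X',y)\ge N/4$ satisfy*

$$\frac1N\sum_i\|x_i-x_i'\|^2\ge\frac{P-1}{32Nd}.$$

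*Proof.* Put $\sigma=\sqrt{k/d}$. Project inputs and queries onto the first $k$ coordinates. Store the whole smaller class, predict by (1) with $\delta=\sigma/2$, and use one further parameter for $\tau$.

A projected squared distance has the law of $2\chi_k^2/d$, and $\Pr(\chi^2_k\le k/2)\le e^{-k/16}\le N^{-3}$. With probability at least $1-1/N$, all projected distances in $X$ are thus at least $\sigma$.

Call an example *moved* if $\|x_i-x_i'\|\ge\sigma/4$. In $X'$, the projections of unmoved examples are more than $\sigma/2$ apart. Stored examples are always classified correctly. A misclassified example of the larger class is either moved, or has its projection within $\sigma/4$ of a moved stored example. Each stored example accounts for at most one unmoved example in this way.

The number of errors is therefore at most the number of moved examples. If it is at least $N/4$, the mean squared displacement is at least $k/(64d)\ge(P-1)/(32Nd)$. ∎

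## 5 Application to neural networks

We now apply the bounds to four settings. Throughout, $d\ge2$, and the initialisation and all other random choices are fixed.

**Smooth networks.** Suppose $f$ and $\nabla_\theta f$ are jointly continuous and the loss is continuously differentiable. Any fixed number of steps of gradient descent, SGD, momentum or Adam (with its usual positive stabiliser) is a composition of continuous maps. Theorems 1, 8 and 9 then apply with $P$ the number of trained weights, whatever the depth and the number of steps. Such training cannot memorise with $o(N)$ weights, or even with $o(Nd)$.

**Unbounded training time.** Suppose also that $\ell$ is convex and nonnegative, and that the total loss $L_t$ never increases with the time $t$. Gradient flow with $f$ and $\ell$ of class $C^2$ is an example. Convexity gives $\ell(z)+\ell(-z)\ge2\ell(0)$. For the family in Theorem 8, consider the sets

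$$\big\{a:\ L_t(X(a))\ge2\ell(0)\big(K-\lfloor P/(d-1)\rfloor\big)\big\}.$$

They are compact, they decrease with $t$, and they are nonempty by Lemma 7. They therefore have a common point. If $P=o(Nd)$, the loss on this one data set stays at least $(1-o(1))N\ell(0)$ forever, where $N\ell(0)$ is the loss of the zero predictor.

**ReLU networks.** A step of backpropagation with a continuously differentiable loss has the form $\omega_{t+1}=U_t(\omega_t,X,s_t)$ with $U_t$ continuous. Here $\omega_t$ contains the weights and the optimiser state, and $s_t$ lists the values in $[0,1]$ used for the ReLU derivatives. Call a run *admissible* if these values are $1$ at positive preactivations and $0$ at negative ones. For every number of steps, some admissible run on a separated data set ends with at least $K-\lfloor P/(d-1)\rfloor$ errors.

To see this, replace the derivative at a preactivation $z$ by $\min\{1,\max\{0,nz\}\}$. This gives a continuous rule for each $n$, and Theorem 8 supplies bad inputs $X^{(n)}$ with a common label vector. Pass to a subsequence along which $X^{(n)}$ and all the $s_t^{(n)}$ converge. By induction on $t$, the states and preactivations converge too. A nonzero limiting preactivation forces the correct limiting derivative, so the limiting run is admissible. The errors persist, since they are defined by closed inequalities.

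**Two-layer networks.** Let $d\ge3$ and restrict the separated inputs to the unit sphere. Assume the sphere contains $\lceil N/2\rceil$ points $e_k$ that are pairwise at least $3\delta$ apart. Let $W$ be the least width at which some continuous rule, such as a hypernetwork, memorises with a two-layer ReLU network. Then

$$\frac{K(d-2)-1}{d+2}\le W\le K,$$

so $W=(1-O(1/d))\lfloor N/2\rfloor$.

For the lower bound, use Lemma 7 with $q=d-1$ and $u_k=\sqrt{1-\delta^2/4}\,e_k$, and let $G_k$ be $\delta/2$ times an isometry onto $e_k^\perp$. The resulting points lie on the sphere within $\delta$ of $e_k$, so the family is separated. The $W(d+2)+1$ weights must then number at least $K(d-2)$. For the upper bound, let $z_j$ be the inputs with the less frequent label $b$, and use

$$x\mapsto b\Big(-1+\frac4{\delta^2}\sum_j\max\big\{0,\langle z_j,x\rangle-1+\delta^2/2\big\}\Big).$$

## 6 Conclusions and future work

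Continuous memorisation of binary labels takes exactly $\lfloor N/2\rfloor d$ parameters, compared with $\tilde O(\sqrt N)+O(d)$ for ReLU networks whose weights may jump. With $o(Nd)$ parameters the worst-case training error is at chance level, and such failures lie close to typical Gaussian data.

This answers the question of Vardi et al. negatively when one initialisation of a smooth training procedure has to serve all separated data sets. It does not settle the version in which the seed is drawn after the data are fixed. No bound of order $Nd$ can hold there for general models: storing a random one-dimensional projection of the smaller class, and testing queries for equality, succeeds almost surely. Our ReLU statement also leaves open whether one particular convention for the derivative at zero can do better.

Two quantitative questions remain. With more than two classes, the optimal size lies between $\lfloor N/2\rfloor d$ and $Nd$, and we do not know its exact value. We also do not know whether the average displacement in Theorem 9 can be replaced by the largest one.
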